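\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\begin{abstract}
This article asks what is gained by accepting a probability $\beta$ of error when a symbolic abstraction of an unknown network is certified from data. We consider scalar subsystems with a known topology, a known Lipschitz bound $L\ge2$, and exact one-step samples. A scheme must be reliable on all such networks, and must succeed on those whose incremental gains are bounded by a substochastic matrix $A$ of spectral radius less than one. For every $A$, all sampling resolutions, and every $\beta\in[0,1/10]$, we determine up to a universal factor the best precision below $1/32$ that can be certified through an \emph{alternating bisimulation function} with matching inputs. It is given by an explicit concave program in the rows of $(I-A)^{-1}$. The upper bound is attained by a nonadaptive scheme that does not know $A$. The lower bound covers all nonadaptive schemes, and also adaptive ones if the input sets are large enough. For such input sets, any scheme that certifies the subsystems individually obeys the same lower bound as for $\beta=0$. Keeping the risk undivided can be much cheaper. On an expander network with stability margin $\delta$ and $M$ subsystems of $m$ state arguments each, $O(M+\delta^{-m})$ samples suffice at a fixed precision and a fixed $\beta>0$, whereas the lower bound for $\beta=0$ has order $M\delta^{-m}$.
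\end{abstract}

\title[Symbolic Abstractions with Undivided Risk]{Symbolic Abstractions with Undivided Risk: What a Probabilistic Confidence Buys in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A symbolic abstraction is a finite machine whose trajectories stay close to those of a control system. If the two are approximately bisimilar, controllers can be transferred in both directions with a known loss of precision~\cite{PGT08,Tab09}. For a network, such a machine can be assembled from abstractions of the subsystems under a small-gain condition~\cite{SZ19}.

Lavaei~\cite{Lav23} carried this construction over to networks with unknown models. Random samples and a Lipschitz bound are used to certify subsystem $i$ with confidence $1-\beta_i$. A small-gain argument and a union bound then certify the network with confidence $1-\sum_i\beta_i$. Samari, Nejati and Lavaei~\cite{SNL24} subsequently gave a construction with deterministic guarantees, and the survey~\cite{Survey26} lists the probabilistic character of scenario guarantees as a limitation. This raises a question: \emph{does accepting a small risk save any data?} The statement being certified concerns all states, all inputs and all times, and only the sampling is random. One might expect a negative answer, since randomization does not improve the rate at which a Lipschitz function can be approximated uniformly~\cite{Nov88}.

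For networks, the saving can be polynomial in the inverse of the stability margin $\delta$. A modeling error is amplified by $1/\delta$ if it is present at all subsystems. An error confined to a few subsystems may be amplified much less, because it is diluted among the others. A deterministic certificate has to allow for an error hidden between the samples of every subsystem. Independent random tests, however, are exponentially unlikely to miss that many errors at once.

The contribution of this work is to quantify this effect. We treat scalar subsystems with a known topology, a known Lipschitz bound $L\ge2$ and exact samples, and we drive the network and its abstraction by the same inputs. Suppose that subsystem $j$ depends on $m_j$ states and may be sampled $(3/h_j)^{m_j}$ times, where $1/h_j$ is a positive integer. Let $A$ be a substochastic matrix of incremental gains with spectral radius less than one, and let $R=(I-A)^{-1}$. For $\beta\in[0,1/10]$, define
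\begin{equation}\label{Phi}
\Phi_\beta(A,h):=\max_i\,\max\Big\{\sum_jR_{ij}h_j\,t_j^{1/m_j}\ \Big|\ 0\le t_j\le1,\ \sum_jt_j\le\ln\frac1\beta\Big\}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item A scheme that does not know $A$ certifies the precision $(L+3)\Phi_\beta(A,h)$ with confidence $1-\beta$ (Theorem~\ref{Thm:upper}).
\item No nonadaptive scheme certifies a precision below the minimum of $1/32$ and $(L-1)\Phi_\beta(A,h)/3072$. The same holds for adaptive schemes if the input sets satisfy the size condition~\eqref{rich} (Theorem~\ref{Thm:lower}).
\item Under that size condition, a scheme that composes individual certificates of subsystems obeys the lower bound with $\Phi_0$ in place of $\Phi_\beta$. This remains so even if each individual certificate may be wrong with probability $1/10$ (Theorem~\ref{Thm:modular}).
\end{itemize}
For a long ring of rooms as in~\cite{Lav23}, a fixed positive risk lowers the number of samples per room from order $\delta^{-3}$ to order $\delta^{-5/2}$. On sufficiently large expanders it removes the dependence on $\delta$.

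The closest earlier results are~\cite{Lav23,SNL24} and the monolithic construction in~\cite{LF22}. They give sufficient conditions for a certificate and evaluate the unknown map at every abstract state. Theorem~\ref{Thm:modular} concerns the architecture of~\cite{Lav23}, and the case $\beta=0$ of Theorem~\ref{Thm:lower} concerns deterministic guarantees like those of~\cite{SNL24}. Under the hypotheses of these theorems, our rates therefore cannot be reached by tuning either approach. On the other hand, \cite{SNL24} allows an unknown topology, which we do not. Related work covers growth bounds learned from data~\cite{Kaz22}, complete abstractions of monotone systems~\cite{Sao26}, the allocation of risk among blockwise certificates~\cite{Cal26}, and lower bounds on the size of abstractions~\cite{DG25}. We know of no earlier matching bounds that relate the confidence, the gain matrix and the precision.

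Several of our tools are borrowed. Lipschitz continuity is used to relate the height of a violation to its probability in~\cite{KT12,MSL15}. Fitting a model and testing it on fresh samples is standard in property testing~\cite{GGR98}, and randomly hidden bumps are standard in lower bounds for numerical problems~\cite{Nov88}. Weighted maxima are the usual Lyapunov functions of small-gain theory~\cite{DRW10}. The constraint set in~\eqref{Phi} is the budgeted uncertainty set of Bertsimas and Sim~\cite{BS04}, and a similar budget is postulated for Markov decision processes in~\cite{MMX12}. Here the budget is a consequence of the sampling.

\section{Discrete-Time Nonlinear Control Networks}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm, $\one$ for the all-ones vector, and $\sat$ for the nearest-point projection of $\R$ onto $[0,1]$. Inequalities between vectors or matrices are entrywise. Throughout, $L\ge2$, $\beta\in[0,1/10]$ and $\ell:=\ln(1/\beta)$, with $\ell=\infty$ for $\beta=0$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

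\subsection{Networks and Gain Matrices}
We fix a number $M$ of subsystems, nonempty finite input sets $U_i$, and index sets $N_i\subseteq\{1,\dots,M\}$ with $i\in N_i$. We put $m_i:=|N_i|$, $Z_i:=[0,1]^{N_i}$, $X:=[0,1]^M$ and $U:=\prod_iU_i$. For $x\in X$, the vector $x^{[i]}:=(x_j)_{j\in N_i}\in Z_i$ collects the state of subsystem $i$ and the disturbances that it receives from its neighbors.

\begin{definition}
A \emph{network} is a tuple $f=(f_1,\dots,f_M)$ of maps $f_i:Z_i\times U_i\to[0,1]$. It evolves by
\[
x_i(k+1)=f_i\big(x^{[i]}(k),\nu_i(k)\big),\qquad i=1,\dots,M,
\]
which we abbreviate as $x(k+1)=f(x(k),\nu(k))$. The class $\mathscr F_L$ consists of the networks with $|f_i(z,\nu)-f_i(z',\nu)|\le L\|z-z'\|$ for all $i$, all $z,z'\in Z_i$ and all $\nu\in U_i$.
\end{definition}

Membership in $\mathscr F_L$ is all that is known in advance. In particular, stability is not known. The next definition describes the networks on which certification should succeed.

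\begin{definition}
A \emph{gain matrix} is a matrix $A=(a_{ij})\ge0$ of spectral radius less than one such that $A\one\le\one$ and $a_{ij}=0$ for $j\notin N_i$. The class $\mathscr G_A\subseteq\mathscr F_L$ consists of the networks with
\[
|f_i(z,\nu)-f_i(z',\nu)|\le\sum_{j\in N_i}a_{ij}|z_j-z_j'|\qquad\text{for all }i,z,z',\nu.
\]
\end{definition}

Since $R=(I-A)^{-1}=\sum_{k\ge0}A^k\ge I$ and $\ell\ge1$, the quantity~\eqref{Phi} is nondecreasing in $A$ and satisfies
\begin{equation}\label{Phi-basic}
\|h\|\le\Phi_\beta(A,h)\le\Phi_0(A,h)=\|Rh\|
\end{equation}
for every positive vector $h$.

\subsection{Symbolic Abstractions}
A \emph{symbolic abstraction} is a triple $\hat\Xi=(\hat X,U,\hat f)$, where $\hat X\subset X$ is finite and nonempty and $\hat f:\hat X\times U\to\hat X$. The abstractions that we construct are interconnections of local ones. Our lower bounds do not assume this structure.

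\section{Alternating Bisimulation Functions and Certification}

We use the following notion from~\cite{SZ19,Lav23}.

\begin{definition}
A function $\mathcal V:X\times\hat X\to[0,\infty)$ is an \emph{alternating bisimulation function} (ABF) between $\hat\Xi$ and $f$ if there are $\gamma>0$, $\mu\in(0,1)$ and $\theta\ge0$ such that, for all $x,\hat x,\nu$,
\begin{equation}\label{ABF}
\gamma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad
\mathcal V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\max\{\mu\mathcal V(x,\hat x),\theta\}.
\end{equation}
For $\epsilon>0$, we call $\hat\Xi$ an \emph{$\epsilon$-abstraction} of $f$ if there is an ABF with $\theta\le\gamma\epsilon^2$.
\end{definition}

In this case the relation $\mathscr R:=\{\mathcal V\le\theta\}$ is preserved under every common input, and related states are at distance at most $\epsilon$. Our construction also ensures that every concrete state and every abstract state has a partner in $\mathscr R$. The lower bounds need only the following consequence of the definition.

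\begin{lemma}\label{Lem:common}
If two networks have a common $\epsilon$-abstraction, then any of their trajectories $x(\cdot)$ and $y(\cdot)$ under a common input sequence satisfy $\limsup_k\|x(k)-y(k)\|\le2\epsilon$.
\end{lemma}

\begin{proof}
Let $\hat x(\cdot)$ be an abstract trajectory under that sequence. Iterating~\eqref{ABF} gives $\gamma\|x(k)-\hat x(k)\|^2\le\max\{\mu^k\mathcal V(x(0),\hat x(0)),\theta\}$. Hence $\limsup_k\|x(k)-\hat x(k)\|\le\epsilon$. The same holds for $y$, and the triangle inequality gives the claim.
\end{proof}

As in~\cite{Lav23}, a \emph{sample} of subsystem $i$ is a point $z\in Z_i$ together with the exact values $f_i(z,\nu)$ for all $\nu\in U_i$. A \emph{scheme} with budgets $\mathcal Q_1,\dots,\mathcal Q_M$ draws a random seed and takes at most $\mathcal Q_i$ samples of subsystem $i$. Each sample point is a measurable function of the seed and the earlier data. The scheme then either returns a symbolic abstraction or declines. It is \emph{nonadaptive} if its sample points depend on the seed alone.

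\begin{definition}\label{Def:cert}
A scheme is \emph{$(\epsilon,\beta)$-certifying for $A$} if the following hold.
\begin{itemize}
\item[(C1)] For every $f\in\mathscr F_L$, the probability that it returns an abstraction that is not an $\epsilon$-abstraction of $f$ is at most $\beta$.
\item[(C2)] For every $f\in\mathscr G_A$, it returns an $\epsilon$-abstraction of $f$ with probability at least $1-\beta$.
\end{itemize}
\end{definition}

\section{Data-Driven Symbolic Abstractions}\label{Sec:scheme}

Choose resolutions $h_i$ such that each $1/h_i$ is a positive integer. The grid $\{0,h_i,\dots,1\}^{N_i}$ divides $Z_i$ into closed cubes, which we call \emph{cells}. Our scheme has three steps.

\smallskip\noindent\textbf{Step 1 (gains).}
Sample every subsystem on its grid. For $j\in N_i$, let $\hat a_{ij}$ be the largest value of $|f_i(s,\nu)-f_i(s',\nu)|/h_i$ over all $\nu\in U_i$ and all grid points $s,s'$ that are adjacent in direction $j$. Set the other entries of $\hat A=(\hat a_{ij})$ to zero. Decline unless $\hat A$ is a gain matrix. Otherwise put
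\[
\hat R:=(I-\hat A)^{-1},\qquad\hat\delta:=\one-\hat A\one\ge0,\qquad\sigma:=\frac{\|h\|}{2\|\hat R\one\|}.
\]

\smallskip\noindent\textbf{Step 2 (abstraction).}
Let $\tilde f_i(\cdot,\nu):Z_i\to[0,1]$ interpolate the grid data multilinearly on each cell. Divide $[0,1]$ into $\lceil1/(2\sigma)\rceil$ equal intervals, and let $\hat X_i$ be the set of their midpoints. Let $\mathcal P$ round to a nearest midpoint, which causes an error of at most $\sigma$. Define $\hat\Xi$ by
\[
\hat X:=\prod_i\hat X_i,\qquad\hat f_i(\hat x^{[i]},\nu_i):=\mathcal P\big(\tilde f_i(\hat x^{[i]},\nu_i)\big).
\]

\smallskip\noindent\textbf{Step 3 (test).}
For a cell $C\subseteq Z_i$ and a point $z\in C$, define the residual
\begin{equation}\label{residual}
\mathcal H_{i,C}(z):=\max_{\nu,s}\Big\{|f_i(z,\nu)-f_i(s,\nu)|-\sum_{j\in N_i}\hat a_{ij}|z_j-s_j|-\hat\delta_ih_i\Big\},
\end{equation}
where $\nu$ ranges over $U_i$ and $s$ over the vertices of $C$. Sample each subsystem $i$ at $h_i^{-m_i}$ uniformly distributed points, all independent within and across subsystems. Decline if any of these points has a positive residual. Otherwise return $\hat\Xi$ and report the precision
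\[
\hat\epsilon:=(L+3)\,\Phi_\beta(\hat A,h).
\]

All sample points can be drawn in advance, so the scheme is nonadaptive. It takes at most
\[
(1+1/h_i)^{m_i}+h_i^{-m_i}\le(3/h_i)^{m_i}
\]
samples of subsystem $i$.

\begin{remark}
In contrast to a scenario program, Step~3 fits no parameter to the random samples. The inequalities under test are thus fixed before those samples are drawn, which allows us to multiply probabilities over the subsystems. The term $\hat\delta_ih_i$ compensates for the fact that difference quotients underestimate the true gains.
\end{remark}

\section{Data-Driven Guarantees for Subsystems}

In this section we fix a network $f\in\mathscr F_L$ that passes Step~1. The \emph{violation} of subsystem $i$ is
\[
\xi_i:=\max\Big\{0,\ \max_C\max_{z\in C}\mathcal H_{i,C}(z)\Big\}.
\]
The vector $\xi$ is unknown to the scheme, but it is not random.

The interpolation error can be of order $h_i$ even when $\xi_i=0$. If it were treated as an additive disturbance, it would be amplified by $\hat R$. The next lemma avoids this by comparing $f_i$ and $\tilde f_i$ through a grid point that lies, as far as possible, between their two arguments.

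\begin{lemma}\label{Lem:twopoint}
For all $z,\hat z\in Z_i$ and $\nu\in U_i$,
\[
|f_i(z,\nu)-\tilde f_i(\hat z,\nu)|\le\sum_{j\in N_i}\hat a_{ij}\max\{|z_j-\hat z_j|,h_i\}+\hat\delta_ih_i+\xi_i.
\]
\end{lemma}

\begin{proof}
Let $C=\prod_jI_j$ be a cell containing $z$. Let $s_j$ be an endpoint of $I_j$ nearest to the midpoint $(z_j+\hat z_j)/2$. We claim that
\begin{equation}\label{between}
|z_j-s_j|+|s_j-\hat z_j|\le\max\{|z_j-\hat z_j|,h_i\}.
\end{equation}
The left-hand side equals $\max\{|z_j-\hat z_j|,|z_j+\hat z_j-2s_j|\}$. If the midpoint is in $I_j$, the second term of this maximum is at most $h_i$. Otherwise $s_j$ lies between $z_j$ and $\hat z_j$, and the left-hand side equals $|z_j-\hat z_j|$. This proves~\eqref{between}.

Since $s$ is a vertex of $C$, the definition of $\xi_i$ gives
\[
|f_i(z,\nu)-f_i(s,\nu)|\le\sum_j\hat a_{ij}|z_j-s_j|+\hat\delta_ih_i+\xi_i.
\]
Along direction $j$, the map $\tilde f_i$ is continuous and piecewise affine. Its slopes are convex combinations of grid difference quotients, so their absolute values are at most $\hat a_{ij}$. As $\tilde f_i(s,\nu)=f_i(s,\nu)$, we obtain
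\[
|f_i(s,\nu)-\tilde f_i(\hat z,\nu)|\le\sum_j\hat a_{ij}|s_j-\hat z_j|.
\]
Adding the last two inequalities and applying~\eqref{between} completes the proof.
\end{proof}

We next show that the violations of all subsystems draw on a single budget.

\begin{lemma}\label{Lem:budget}
Let $t_i:=\big(\xi_i/((L+1)h_i)\big)^{m_i}$. Then $t_i\in[0,1]$, and $f$ passes Step~3 with probability at most $\exp(-\sum_it_i)$.
\end{lemma}

\begin{proof}
By~\eqref{residual}, $\xi_i\le Lh_i$, so $t_i\le1$. Suppose that $\xi_i>0$, and that it is attained at a point $z^*$ of a cell $C$. The function $\mathcal H_{i,C}$ is $(L+1)$-Lipschitz because $\hat A\one\le\one$. It is therefore positive on
\[
\{z\in C:\|z-z^*\|<r\},\qquad r:=\xi_i/(L+1)\le h_i.
\]
This set is a product of intervals of length at least $r$, so its volume is at least $r^{m_i}=t_ih_i^{m_i}$. The $h_i^{-m_i}$ test points of subsystem $i$ all miss it with probability at most $e^{-t_i}$. The claim follows from independence across subsystems.
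\end{proof}

\section{Compositional Construction of an ABF}

We now combine the two lemmas into a guarantee for the network.

\begin{theorem}\label{Thm:upper}
Call an output of the scheme in Section~\ref{Sec:scheme} \emph{valid} if there is an ABF between $\hat\Xi$ and $f$ with $\theta=\gamma\hat\epsilon^{\,2}$ whose relation $\mathscr R$ contains all pairs with $\|x-\hat x\|\le\|h\|$.
\begin{itemize}
\item[(i)] For every $f\in\mathscr F_L$, the scheme returns an invalid output with probability at most $\beta$.
\item[(ii)] For every gain matrix $A$ and every $f\in\mathscr G_A$, the scheme always returns a valid output, and $\hat\epsilon\le(L+3)\Phi_\beta(A,h)$.
\end{itemize}
Consequently, if the scheme also declines when $\hat\epsilon>\epsilon$, then it is $(\epsilon,\beta)$-certifying for all $A$ with $(L+3)\Phi_\beta(A,h)\le\epsilon$ simultaneously.
\end{theorem}

\begin{proof}
(i) We may assume that $f$ passes Step~1. Let $t$ be as in Lemma~\ref{Lem:budget}. If $\sum_it_i>\ell$, the scheme returns an output with probability less than $\beta$. It remains to show that the output is valid whenever $\sum_it_i\le\ell$.

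In that case $t$ is feasible in~\eqref{Phi}, and so $\|\hat R\xi\|\le(L+1)\Phi_\beta(\hat A,h)$. Define
\begin{equation}\label{V}
\kappa:=\|h\|\one+\hat R(\xi+2\sigma\one),\qquad
\mathcal V(x,\hat x):=\max_i\frac{|x_i-\hat x_i|^2}{\kappa_i^2}.
\end{equation}
By~\eqref{Phi-basic} and the choice of $\sigma$,
\begin{equation}\label{kappa-bounds}
\|h\|\le\kappa_i\le2\|h\|+(L+1)\Phi_\beta(\hat A,h)\le\hat\epsilon.
\end{equation}
Thus the first inequality in~\eqref{ABF} holds with $\gamma=\hat\epsilon^{-2}$. Multiplying the definition of $\kappa$ by $I-\hat A$ gives
\begin{equation}\label{kappa-eq}
\hat A\kappa+\|h\|\hat\delta+\xi+2\sigma\one=\kappa.
\end{equation}

Fix $x,\hat x,\nu$, and put $c:=\max\{1,\mathcal V(x,\hat x)^{1/2}\}$. Then $\max\{|x_j-\hat x_j|,h_i\}\le c\kappa_j$ for all $i,j$. Using Lemma~\ref{Lem:twopoint}, then $c\ge1$ and~\eqref{kappa-eq}, and then~\eqref{kappa-bounds}, we get
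\begin{align*}
|f_i(x^{[i]},\nu_i)-\hat f_i(\hat x^{[i]},\nu_i)|
&\le c(\hat A\kappa)_i+\|h\|\hat\delta_i+\xi_i+\sigma\\
&\le c(\kappa_i-\sigma)\le c\kappa_i(1-\sigma/\hat\epsilon).
\end{align*}
Let $\mu:=(1-\sigma/\hat\epsilon)^2$, which lies in $(0,1)$ because $0<\sigma\le\|h\|/2<\hat\epsilon$. Then
\[
\mathcal V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\mu c^2\le\max\{\mu\mathcal V(x,\hat x),1\}.
\]
Hence $\mathcal V$ is an ABF with $\theta=1$. The assertion about $\mathscr R$ follows from $\kappa_i\ge\|h\|$.

(ii) If $f\in\mathscr G_A$, then $0\le\hat A\le A$. So $\hat A$ is a gain matrix and $\Phi_\beta(\hat A,h)\le\Phi_\beta(A,h)$. For $z$ and $s$ in the same cell,
\begin{align*}
|f_i(z,\nu)-f_i(s,\nu)|
&\le\sum_j\hat a_{ij}|z_j-s_j|+h_i\sum_j(a_{ij}-\hat a_{ij})\\
&\le\sum_j\hat a_{ij}|z_j-s_j|+\hat\delta_ih_i,
\end{align*}
where we used $A\one\le\one$. Thus $\xi=0$. The test is always passed, and the proof of (i) shows that the output is valid.
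\end{proof}

\begin{remark}
The weights in~\eqref{V} depend on $\xi$, so the scheme certifies the existence of an ABF without computing it. The weights are not needed to refine a controller. One starts the abstraction at $\hat x_i(0)=\mathcal P(x_i(0))$ and applies the inputs of the abstract controller to both systems. Validity then gives $\|x(k)-\hat x(k)\|\le\hat\epsilon$ for all $k$. Theorem~\ref{Thm:upper} also applies to vector-valued subsystems if each coordinate is treated as a subsystem with its own test points.
\end{remark}

\section{Lower Bounds on the Certified Precision}

Fix a gain matrix $A$ and a precision $\epsilon>0$. For adaptive schemes we assume that
\begin{equation}\label{rich}
|U_i|\ge L\|R\one\|/\epsilon\qquad\text{for all }i.
\end{equation}
This allows a single network to be held near any operating point in a fixed cube. We first construct pairs of networks that differ only near one such point.

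\begin{lemma}\label{Lem:pairs}
Let $\epsilon\le1/8$, $r\in[0,\infty)^M$ and $\eta:=(L-1)r$, and assume that $\|R\eta\|\le1/4$. For all $p\in[3/8,7/8]^M$ and $J\subseteq\{1,\dots,M\}$, there are networks $f^{p,J}\in\mathscr G_A$ and $g^{p,J}\in\mathscr F_L$ with the following properties.
\begin{itemize}
\item[(i)] One has $g_j^{p,J}(z,\cdot)=f_j^{p,J}(z,\cdot)$ unless $j\in J$ and $\|z-p^{[j]}\|<r_j$.
\item[(ii)] If $\sum_{j\in J}R_{ij}\eta_j>3\epsilon$ for some $i$, then the two networks have no common $\epsilon$-abstraction.
\end{itemize}
Under~\eqref{rich}, they can be chosen so that $f^{p,J}$ is a single network $f$ for all $(p,J)$, and $g_j^{p,J}$ is a single map $g_j^p$ for all $J\ni j$.
\end{lemma}

\begin{proof}
Let $\psi_j(z):=(L-1)\max\{0,r_j-\|z-p^{[j]}\|\}$ for $j\in J$, and let $\psi_j:=0$ otherwise. Then $0\le\psi_j\le\eta_j\le1/4$. For offsets $b_j:U_j\to\R$, define
\begin{align*}
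f_j^{p,J}(z,\nu)&:=\sat\Big(\sum_{q\in N_j}a_{jq}z_q+b_j(\nu)\Big),\\
g_j^{p,J}(z,\nu)&:=\sat\Big(\sum_{q\in N_j}a_{jq}z_q+\psi_j(z)+b_j(\nu)\Big).
\end{align*}
These networks belong to the stated classes and satisfy (i).

Write $\psi(y):=(\psi_j(y^{[j]}))_j$, $b(\nu):=(b_j(\nu_j))_j$ and $\tau:=\epsilon/(L\|R\one\|)\le1/8$. We choose the offsets and an input sequence so that the recursion
\begin{equation}\label{hover}
y(0)=p,\qquad y(k+1)=Ay(k)+\psi(y(k))+b(\nu(k))
\end{equation}
satisfies $\|y(k)-p\|\le\tau$ for all $k$. For arbitrary input sets, take the constant offset $b:=p-Ap-\psi(p)$, which gives $y\equiv p$. Under~\eqref{rich}, let $b_j$ instead enumerate the midpoints of $|U_j|$ equal subintervals of $[-1,1]$. For every $y\in X$, the number $p_j-(Ay)_j-\psi_j(y^{[j]})$ lies in $[-1,1]$, and hence within $1/|U_j|\le\tau$ of a value of $b_j$. The inputs can thus be chosen step by step. These offsets do not depend on $(p,J)$, which gives the last assertion of the lemma.

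In both cases $y(k)\in[1/4,1]^M$, so $y$ is a trajectory of $g^{p,J}$. Define
\[
e(0):=0,\qquad e(k+1):=Ae(k)+\psi(y(k)).
\]
Then $0\le e(k)\le R\eta\le\one/4$, so $x(k):=y(k)-e(k)$ lies in $X$. By~\eqref{hover}, $x(k+1)=Ax(k)+b(\nu(k))$. Hence $x$ is a trajectory of $f^{p,J}$ under the same inputs. For $j\in J$ we have $\psi_j(y^{[j]}(k))\ge\eta_j-L\tau$, and therefore
\[
\liminf_ke_i(k)\ge\sum_{j\in J}R_{ij}\eta_j-L\tau\|R\one\|=\sum_{j\in J}R_{ij}\eta_j-\epsilon.
\]
Now (ii) follows from Lemma~\ref{Lem:common}.
\end{proof}

The next theorem matches Theorem~\ref{Thm:upper}. Its constants do not depend on the topology, the dimensions $m_i$, or the number of subsystems.

\begin{theorem}\label{Thm:lower}
Let $h$ be a positive vector. Suppose that a scheme with budgets $\mathcal Q_i\le(3/h_i)^{m_i}$ is $(\epsilon,\beta)$-certifying for $A$. If the scheme is nonadaptive, or if~\eqref{rich} holds, then
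\[
\epsilon\ge\min\Big\{\frac1{32},\ \frac{L-1}{3072}\,\Phi_\beta(A,h)\Big\}.
\]
\end{theorem}

\begin{proof}
Write $\Phi:=\Phi_\beta(A,h)$, and let $(i,t)$ attain the maximum in~\eqref{Phi}. Put
\[
W:=\min\Big\{\frac14,\frac{(L-1)\Phi}{384}\Big\},\qquad
r_j:=\frac{Wh_jt_j^{1/m_j}}{(L-1)\Phi}\le\frac{h_jt_j^{1/m_j}}{384}.
\]
For $\eta=(L-1)r$ we have $\|R\eta\|=(R\eta)_i=W$. Let $w(J):=\sum_{j\in J}R_{ij}\eta_j$, and call $J$ \emph{heavy} if $w(J)\ge3W/8$. Assume for contradiction that $\epsilon<W/8$. Then Lemma~\ref{Lem:pairs} applies, and $f^{p,J}$ and $g^{p,J}$ have no common $\epsilon$-abstraction when $J$ is heavy.

Under either hypothesis, the points sampled in a run on $f^{p,J}$ depend only on the seed. Let $K$ be the set of those $j$ for which some sample point $z$ of subsystem $j$ satisfies $\|z-p^{[j]}\|<r_j$. This set depends only on the seed and on $p$. If $J\cap K=\emptyset$, induction over the samples shows that the runs on $f^{p,J}$ and $g^{p,J}$ coincide. If $J$ is also heavy, then either the first run fails to return an $\epsilon$-abstraction or the second returns a wrong one. By (C1) and (C2), for each fixed $p$ and each fixed heavy $J$,
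\begin{equation}\label{fool}
\PP\{J\cap K=\emptyset\}\le2\beta.
\end{equation}

Now draw $p$ uniformly from $[3/8,7/8]^M$ and $J$ uniformly from all subsets of $\{1,\dots,M\}$, independently of each other and of the seed. For every fixed seed,
\begin{equation}\label{hit}
\PP\{j\in K\}\le\mathcal Q_j(4r_j)^{m_j}\le(12r_j/h_j)^{m_j}\le t_j/32.
\end{equation}
Hence $\EE|K|\le\ell/32$ and $\EE w(K)\le W/32$. By Markov's inequality, with probability at least $3/4$ we have both $|K|\le\ell/4$ and $w(K)\le W/4$.

Fix a seed and a point $p$ with these two properties. The event $J\cap K=\emptyset$ has probability $2^{-|K|}$. Conditionally on it, $J$ is a uniformly distributed subset of the complement $K^c$, so $J$ and $K^c\setminus J$ have the same distribution. At least one of these two sets is heavy, since $w(K^c)\ge3W/4$. Thus $J$ is heavy with conditional probability at least $1/2$. Comparing with~\eqref{fool}, we obtain
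\[
\frac38\,2^{-\min\{\ell/4,M\}}\le\PP\{J\text{ is heavy and }J\cap K=\emptyset\}\le2\beta.
\]
This is impossible for $\beta=0$. For $\beta>0$, the left-hand side is at least $\frac38\beta^{1/4}$, so $\beta^{3/4}\ge3/16$. This contradicts $\beta^{3/4}\le10^{-3/4}<0.18$.
\end{proof}

We finally show that the saving is lost if the risk is divided among the subsystems.

\begin{definition}
A scheme is \emph{modular with precision $\epsilon$ for $A$} if, whenever it returns an abstraction $\hat\Xi$, it also returns sets $\mathcal C_j$ of $L$-Lipschitz transition maps, one for each subsystem, and the following hold.
\begin{itemize}
\item[(M1)] $\hat\Xi$ is an $\epsilon$-abstraction of every network in $\prod_j\mathcal C_j$.
\item[(M2)] For every $f\in\mathscr F_L$ and every $j$, the probability of returning an output with $f_j\notin\mathcal C_j$ is at most $1/10$.
\item[(M3)] For every $f\in\mathscr G_A$, the probability of returning an output with $f\in\prod_j\mathcal C_j$ is at least $9/10$.
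\end{itemize}
\end{definition}

This describes the architecture of~\cite{Lav23}. There, $\mathcal C_j$ consists of the maps for which the computed local function satisfies the pseudo-bisimulation inequalities, with the computed constants and the computed local abstraction. Property (M1) corresponds to the small-gain theorem and (M2) to the local confidence. Property (M3) asks that the method succeed.

\begin{theorem}\label{Thm:modular}
Let $h$ be a positive vector and assume~\eqref{rich}. If a scheme with budgets $\mathcal Q_i\le(3/h_i)^{m_i}$, adaptive or not, is modular with precision $\epsilon$ for $A$, then
\[
\epsilon\ge\min\Big\{\frac1{32},\ \frac{L-1}{3072}\,\Phi_0(A,h)\Big\}.
\]
\end{theorem}

\begin{proof}
Define $W,r,w,K$ as in the preceding proof, with $\beta=0$ and $t=\one$, and assume that $\epsilon<W/8$. Let $f$ and $g_j^p$ be as in the last assertion of Lemma~\ref{Lem:pairs}. By~\eqref{hit}, we can fix $p$ such that $\EE w(K)\le W/32$, where the expectation is over the seed.

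Let $\mathcal A_j$ be the event that the run on $f$ returns an output with $f\in\prod_q\mathcal C_q$ and $g_j^p\in\mathcal C_j$. Unless $j\in K$, this run coincides with the run on $g^{p,\{j\}}$. Applying (M3) to $f$ and (M2) to $g^{p,\{j\}}$ gives
\[
\PP\{\mathcal A_j\}\ge\frac9{10}-\frac1{10}-\PP\{j\in K\}.
\]
The random set $J:=\{j:\mathcal A_j\text{ occurs}\}$ therefore satisfies $\EE w(J)\ge(4/5-1/32)W>3W/8$. So $J$ is heavy, and in particular nonempty, for some seed. For this seed, both $f$ and $g^{p,J}$ belong to $\prod_q\mathcal C_q$. By (M1) they have a common $\epsilon$-abstraction, which contradicts Lemma~\ref{Lem:pairs}(ii).
\end{proof}

\section{Case Studies: Room Temperature and Expander Networks}

We now evaluate the bounds analytically. Let $m_i=m$ for all $i$, and let $\epsilon<1/32$. Denote by $\mathcal Q_\beta^*$ the smallest common budget per subsystem of a nonadaptive scheme that is $(\epsilon,\beta)$-certifying for $A$. Apply Theorem~\ref{Thm:upper} with $1/h_i=\lceil(L+3)\Phi_\beta(A,\one)/\epsilon\rceil$, and Theorem~\ref{Thm:lower} with $h_i=3\mathcal Q_i^{-1/m}$. (A zero budget is excluded by letting $h_i\to\infty$.) This gives
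\begin{equation}\label{Qstar}
\mathcal Q_\beta^*\asymp\big(L\,\Phi_\beta(A,\one)/\epsilon\big)^m,
\end{equation}
with constants depending only on $m$. Under~\eqref{rich}, the same order is optimal among adaptive schemes, and modular schemes need at least order $\mathcal Q_0^*$.

The next lemma identifies the networks for which a positive risk helps.

\begin{lemma}\label{Lem:chi}
Let $\chi:=\max_{i,j}R_{ij}/\|R\one\|$. Then
\[
\chi\le\frac{\Phi_\beta(A,\one)}{\Phi_0(A,\one)}\le\min\{1,\ell\chi\}^{1/m}.
\]
Hence, along a sequence of gain matrices with fixed $m$ and fixed $\beta>0$, one has $\mathcal Q_\beta^*/\mathcal Q_0^*\to0$ if and only if $\chi\to0$.
\end{lemma}

\begin{proof}
For the first inequality, let $t$ be a unit coordinate vector in~\eqref{Phi}. The second follows from~\eqref{Phi-basic} and H\"older's inequality:
\[
\sum_jR_{ij}t_j^{1/m}\le\Big(\sum_jR_{ij}\Big)^{1-1/m}\Big(\sum_jR_{ij}t_j\Big)^{1/m}\le\|R\one\|(\ell\chi)^{1/m}.
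\]
The last claim follows from~\eqref{Qstar}.
\end{proof}

Consider first the ring of $M\ge3$ rooms in~\cite{Lav23}, for which $m=3$. Let $\aleph>0$ be the thermal factor between adjacent rooms and $\delta>0$ the factor between a room and the outside. We assume that the coefficient of a room's own temperature is nonnegative for every input, so that $2\aleph+\delta\le1$. After the operating range is rescaled to $[0,1]$ and the dynamics are saturated at its ends, the network belongs to $\mathscr G_A$ for
\[
A=(1-\delta)I-\aleph\Delta,
\]
where $\Delta$ is the graph Laplacian of the ring.

\begin{corollary}\label{Cor:ring}
For this matrix, let $\omega:=1/M+\sqrt{\delta/(\delta+4\aleph)}$. Then, with universal constants,
\[
\mathcal Q_\beta^*\asymp\Big(\frac L{\epsilon\delta}\Big)^3\min\{1,\ell\omega\}.
\]
\end{corollary}

\begin{proof}
The matrix $R=(\delta I+\aleph\Delta)^{-1}$ is positive definite, has constant diagonal, and satisfies $R\one=\one/\delta$. Hence
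\[
R_{ij}\le R_{11}=\frac1M\sum_{q=0}^{M-1}\frac1{\delta+4\aleph\sin^2(\pi q/M)}
\le\frac1{M\delta}+\int_0^1\frac{du}{\delta+4\aleph\sin^2(\pi u)}=\frac\omega\delta.
\]
Here we used that the integrand decreases on $[0,1/2]$ and increases on $[1/2,1]$. Lemma~\ref{Lem:chi} gives $\Phi_\beta(A,\one)\le\delta^{-1}\min\{1,\ell\omega\}^{1/3}$.

Conversely, $\delta R=\int_0^\infty\delta e^{-\delta s}e^{-s\aleph\Delta}\,ds$. A row of $\delta R$ is thus the distribution, modulo $M$, of a walk that jumps in each direction at rate $\aleph$ and stops at an independent exponential time of mean $1/\delta$. The displacement of this walk has mean zero and variance $2\aleph/\delta$. By Chebyshev's inequality, at least half of the mass of the row lies on a set of $n\le\min\{M,1+4\sqrt{\aleph/\delta}\}$ rooms. Moreover,
\[
n\omega\le1+\frac{\sqrt\delta+4\sqrt\aleph}{\sqrt{\delta+4\aleph}}\le1+\sqrt5<8.
\]
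Taking $t_j=\min\{1,\ell/n\}$ on this set and $t_j=0$ elsewhere gives $\Phi_\beta(A,\one)\ge(4\delta)^{-1}\min\{1,\ell\omega\}^{1/3}$. Now apply~\eqref{Qstar}.
\end{proof}

For fixed $\aleph$, fixed $\beta>0$ and $M\ge\delta^{-1/2}$, the cost per room therefore grows like $\delta^{-5/2}$ as the insulation improves. For $\beta=0$ it grows like $\delta^{-3}$.

The saving is larger if errors are diluted faster. Let $\delta,\varrho\in(0,1)$ and $m\ge2$. Consider a gain matrix $A=(1-\delta)T$, where $T$ is symmetric and stochastic and the spectral norm of $T-\one\one^\top/M$ is at most $\varrho$. Lazy random walks on regular expander graphs provide such matrices with fixed $m$ and $\varrho$ and arbitrarily large $M$~\cite{HLW06}.

\begin{corollary}\label{Cor:expander}
For such a matrix and $\beta>0$, with constants depending only on $m$ and $\varrho$,
\[
M\mathcal Q_\beta^*\asymp\Big(\frac L\epsilon\Big)^m\min\Big\{\frac M{\delta^m},\ M(\ln\ell)^m+\frac\ell{\delta^m}\Big\}.
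\]
In contrast, every nonadaptive $(\epsilon,0)$-certifying scheme has a total budget $\sum_i\mathcal Q_i$ of order at least $M(L/(\epsilon\delta))^m$, however this budget is allocated. Under~\eqref{rich}, the same holds for adaptive $(\epsilon,0)$-certifying schemes and for modular schemes with precision $\epsilon$.
\end{corollary}

\begin{proof}
By~\eqref{Qstar}, the first claim amounts to
\begin{equation}\label{Phi-exp}
\Phi_\beta(A,\one)\asymp\min\big\{\delta^{-1},\ \ln\ell+\delta^{-1}(\ell/M)^{1/m}\big\}.
\end{equation}
We have $R=\sum_k(1-\delta)^kT^k$ and $(T^k)_{ij}\le1/M+\varrho^k$. For feasible $t$, Jensen's inequality gives
\[
\sum_j(T^k)_{ij}t_j^{1/m}\le\Big(\sum_j(T^k)_{ij}t_j\Big)^{1/m}\le(\ell/M)^{1/m}+\min\{1,\ell\varrho^k\}^{1/m}.
\]
The sum of the last term over $k\ge0$ is at most $\lceil\ln\ell/\ln(1/\varrho)\rceil+(1-\varrho^{1/m})^{-1}$. Since $\ln\ell>0.8$ and $\Phi_\beta(A,\one)\le1/\delta$, the upper bound in~\eqref{Phi-exp} follows.

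For the lower bound we use two choices of $t$. The choice $t_j=\min\{1,\ell/M\}$ gives
\[
\Phi_\beta(A,\one)\ge\delta^{-1}\min\{1,\ell/M\}^{1/m}.
\]
Next, let $k_0:=\lfloor\log_m\ell\rfloor$. Since $j\in N_j$ and $|N_j|=m$ for all $j$, the first rows of $T^0,\dots,T^{k_0}$ are supported in a common set of at most $m^{k_0}\le\ell$ indices. Taking for $t$ the indicator of this set gives
\[
\Phi_\beta(A,\one)\ge\sum_{k=0}^{k_0}(1-\delta)^k\ge\frac12\min\{\delta^{-1},k_0+1\}.
\]
Together, these two bounds prove~\eqref{Phi-exp}.

For the remaining claims, let $h_i=3\mathcal Q_i^{-1/m}$. The columns of $R$ sum to $1/\delta$, so convexity gives
\[
\Phi_0(A,h)=\|Rh\|\ge\frac1{M\delta}\sum_ih_i\ge\frac3\delta\Big(\frac1M\sum_i\mathcal Q_i\Big)^{-1/m}.
\]
It remains to apply Theorems~\ref{Thm:lower} and~\ref{Thm:modular}.
\end{proof}

On an expander, the factor $\delta^{-m}$ is thus paid once for the whole network, whereas the deterministic and modular schemes in Corollary~\ref{Cor:expander} pay it $M$ times. For $M\ge\ell\delta^{-m}$, order $(L\epsilon^{-1}\ln\ln(1/\beta))^m$ samples per subsystem suffice, whatever the margin.

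\section{Conclusion}

For networks of scalar Lipschitz subsystems with substochastic gains, we determined up to a universal factor the precision below $1/32$ that nonadaptive sampling can certify at any risk $\beta\le1/10$. For sufficiently large input sets, the same answer holds for adaptive sampling, and certifying the subsystems individually forfeits the benefit of a positive risk.

The saving concerns experiments only: our abstraction still has about $\|\hat R\one\|/\|h\|$ states per subsystem. We have not optimized the constants, so the separations are statements about orders of growth. The upper bound relies on exact measurements, and the lower bounds do not cover abstractions that are refined through a corrective feedback interface. We have not determined the optimal precision of adaptive schemes with small input sets, nor that of modular schemes with such sets.

\end{document}
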